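# A Conservation Law for Bayesian Robust Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a cooperative team can defend itself against a compromised member whose objective is unknown. Kazari & Dán (2026) classify such adversaries by severity, the normalized damage they cause to a reference policy, and train one policy to adapt to all severity levels. We solve this Bayesian game, with a continuum of types, in every recurrent Dec-POMDP, up to an explicit error that vanishes as the discount factor tends to one. The solution depends on only two numbers: the largest possible damage $L$ and the loss $b$ of a max–min policy. The loss-versus-severity curve of every policy lies above a concave nondecreasing curve whose mean under the $\mathrm{Beta}(1,L/b-1)$ distribution is $b$. Conversely, every such curve is attained by switching once from the reference policy to the max–min policy. This conservation law gives the optimal Bayesian loss for every prior and the minimax regret in closed form. Under a uniform prior, no adaptive policy improves on the better of the two non-adaptive ones. Finally, any finite set of reference policies is worth no more than a lottery over single ones.

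## 1 Introduction

A team trained by cooperative multi-agent reinforcement learning (c-MARL) can fail when one member is compromised. The standard defense is a max–min policy (Pinto et al., 2017; Li et al., 2024), which pays the full price of robustness even when the attack is mild. One would prefer a single policy that loses little against weak attacks and remains safe against strong ones.

Kazari & Dán (2026) make this goal precise. They score each attack against a fixed reference policy, split the scores into $K$ severity levels, and train a belief-based policy against the worst attack in each level. Their method, BATPAL, shows little regret in experiments. Their regret bound, however, assumes that the team knows the level and observes the state.

This leaves three questions. Which trade-offs between weak and strong attacks can one policy achieve? Does the regret vanish when the partition is fine and the team has ample time to learn? Would more reference policies help?

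We answer these questions for recurrent environments, in which the team faces the same adversary over many returns to a recognizable state. Observations may be private, and no agent needs to see another's actions. Our main contributions are as follows.

(1) We prove that a single linear identity describes the whole trade-off (Theorem 3.2). Every optimal trade-off is attained by a rule that uses only the observed rewards and needs no beliefs or type-specific training.

(2) We obtain the value of the Bayesian game for every prior (Theorem 3.4) and the minimax regret (Proposition 3.6). With a uniform prior on BATPAL's types, adaptation removes at most a $1/(K+1)$ fraction of the loss in the long run.

(3) We characterize what any finite set of reference policies can guarantee (Theorem 4.1). We also extend the law to victims of unknown identity (Section 4.2).

**Related Work:** Liu et al. (2024) defend against non-worst-case attacks by minimizing regret against the realized sequence of attacks. Ganzfried & Sandholm (2015) and Müller et al. (2025) combine safety with the exploitation of weak opponents, and Sun & Wang (2026) learn the security value under hidden Byzantine attacks. Severity differs from these benchmarks because it is counterfactual: it records what the adversary would have done against another policy. It is closer to policy regret, which can be linear against reactive adversaries (Arora et al., 2012) and is therefore usually studied under memory bounds (Arora, 2026). We impose no memory bound and determine the trade-off in each game. Singh (2026) studies related limits of statistical assurance against adaptive attackers.

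Our proofs use two classical ideas. The attacker in the converse uses a statistical trigger, in the spirit of the review strategies of Radner (1985). The scalar problem to which we reduce the game is ski rental with interest. Random thresholds, equalizing distributions and the optimal competitive ratio for that problem are due to Karlin et al. (1994) and El-Yaniv et al. (1999), and Khanafer et al. (2013) treat ski rental with moment information. The new results are the two-sided reduction from arbitrary recurrent Dec-POMDPs and the solution of the severity game that follows from it.

## 2 Model and Problem Formulation

### 2.1 Recurrent c-MARL Model

We consider a Dec-POMDP with finite sets of agents, states, actions and observations. Rewards are $r_t=R(s_t,\mathbf a_t)\in[0,1]$, and observations are drawn from $\mathcal O(\cdot\mid s_t)$. As in Kazari & Dán (2026), an agent's history contains its observations, its own actions and the rewards. We allow it to contain further finite feedback on each completed step, such as the actions of other agents. Values are normalized as $\mathbb E\sum_{t\ge0}(1-\gamma)\gamma^t r_t$.

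**Assumption 2.1.** *The process starts in a state $s^\circ$, and each agent's observation reveals whether the current state is $s^\circ$. From every state, under every rule for choosing joint actions, the expected time until the next visit to $s^\circ$ is at most $D$.*

The assumption covers any partially observable episodic task that is repeated with the same adversary. It also covers fully observed stochastic games that are irreducible under every stationary policy. We write
$$\delta=D(1-\gamma)$$
and assume $\delta\le 1/2$.

A *cycle* runs from one visit to $s^\circ$ until just before the next. A policy is *restarting* if it discards its history and draws fresh randomness at the start of each cycle. All memoryless policies are restarting.

### 2.2 Threat Model and Problem Statement

Until Section 4.2 we fix the victim $v$. An *attack* $\rho$ is any randomized, history-dependent policy of $v$. A *team policy* $\pi$ consists of history-dependent policies for the other agents, who may share a random seed that the adversary does not see. Independent policies are a special case, so all our lower bounds on the loss apply to them. The team's value is $V^{\pi,\rho}$.

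Fix a restarting *reference policy* $\pi_0$ and define
$$V_{\max}=\sup_\rho V^{\pi_0,\rho},\qquad V_{\min}=\inf_\rho V^{\pi_0,\rho},\qquad V_{\rm rob}=\sup_\pi\inf_\rho V^{\pi,\rho}.$$
Lemma A.1 provides a restarting max–min policy $\pi^*$ that guarantees $V_{\rm rob}$. Set
$$L=V_{\max}-V_{\min},\qquad b=V_{\max}-V_{\rm rob},\qquad q=L/b .$$
We assume $b>0$, since otherwise $\pi^*$ is at least as good as $\pi_0$ against every attack. Thus $0<b\le L\le1$. The *severity* of an attack and the *loss* of the team are
$$\eta_\rho=\frac{V_{\max}-V^{\pi_0,\rho}}{L}\in[0,1],\qquad \ell(\pi,\rho)=V_{\max}-V^{\pi,\rho}.$$
We call $\pi_0$ *optimal* if it is the team's part of an optimal cooperative profile, as in Kazari & Dán (2026). In that case all losses are nonnegative.

An adversary of type $y\in[0,1]$ may use any attack in a set $\Pi_y$. For a prior $p$, the optimal Bayesian loss is
$$\Lambda(p)=\inf_\pi\int\sup_{\rho\in\Pi_y}\ell(\pi,\rho)\,p(dy).\tag{1}$$
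We consider two type spaces.

- In the *continuum model*, $\Pi_y=\{\rho:\eta_\rho\le y\}$.
- In BATPAL's *$K$-level model*, type $k/K$ has $\Pi_{k/K}=\{\rho:\frac{k-1}K<\eta_\rho\le\frac kK\}$, and type $0$ is an honest teammate.

Each adversarial type best-responds in a perfect Bayesian equilibrium, so the team's expected loss in any such equilibrium is at least $\Lambda(p)$.

## 3 The Conservation Law

### 3.1 Attainable Loss Curves

Let $\nu$ be the distribution on $[0,1]$ with
$$\nu\big((y,1]\big)=(1-y)^{q-1},\qquad 0\le y<1 .$$
It is $\mathrm{Beta}(1,q-1)$ if $q>1$ and the point mass at $1$ if $q=1$.

**Definition 3.1.** *A function $\psi:[0,1]\to[0,\infty)$ is admissible if it is concave and nondecreasing, $\psi(0)=0$, and*
$$\int\psi\,d\nu=b.\tag{2}$$
*We allow a jump at $0$ and set $\psi(y)=\psi(1)$ for $y>1$.*

Our tolerances for loss and severity are
$$\varepsilon=10\sqrt{\delta\log(1/\delta)},\qquad \zeta=3\sqrt\delta/L .$$

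**Theorem 3.2.** *Under Assumption 2.1, the following hold.*

*(i) For every admissible $\psi$ there is a team policy $\pi_\psi$ such that every attack $\rho$ satisfies*
$$\ell(\pi_\psi,\rho)\le\psi(\eta_\rho+\zeta)+\varepsilon .$$

*(ii) For every team policy $\pi$ there is an admissible $\psi$ such that, for every $y\in[0,1]$, some attack $\rho$ satisfies*
$$|\eta_\rho-y|\le\zeta\qquad\text{and}\qquad\ell(\pi,\rho)\ge\psi(y)-\varepsilon .$$

The proof is in Appendix B.2. The theorem says that a policy can move loss between severity levels, but cannot bring its $\nu$-average below that of the max–min policy. When $b<L$, no admissible curve lies below another, so the admissible curves form the limiting Pareto frontier. The tolerances have no dependence on the numbers of agents, states or actions beyond that in $D$ and $L$.

### 3.2 Random-Threshold Policies

Let $0=T_0<T_1<\cdots$ be the times of the visits to $s^\circ$. Every agent can compute the accumulated damage
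$$X_n=\sum_{t<T_n}(1-\gamma)\gamma^t\,(V_{\max}-r_t).$$
The policy $\pi_\psi$ draws a threshold $\theta\in[0,1]$ from the seed. It follows $\pi_0$ until the first $n$ with $X_n>L\theta$, and follows $\pi^*$ from then on.

To choose the law of $\theta$, consider an adversary that causes maximal damage for a fraction $y$ of the discounted time and then cooperates. If the team abandons $\pi_0$, it retaliates forever. Without noise, the loss would be
$$\varphi_\theta(y)=L\min(y,\theta)+b(1-\theta)\mathbf 1\{y>\theta\}.\tag{3}$$
Define also the *hinge curves*
$$\psi_0(y)=b\,\mathbf 1\{y>0\},\qquad \psi_c(y)=\frac{L\min(y,c)}{1-(1-c)^q}\quad(0<c\le1).$$

**Proposition 3.3.** *Every $\varphi_\theta$ satisfies (2). Every admissible curve is a mixture of hinge curves. Moreover, $\psi_c=\mathbb E\varphi_\theta$, where $\theta=c$ if $c\in\{0,1\}$, and otherwise*
$$\Pr(\theta\ge y)=\frac{1-\big(\frac{1-c}{1-y}\big)^q}{1-(1-c)^q},\qquad 0\le y\le c.\tag{4}$$

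Hence every admissible $\psi$ equals $\mathbb E\varphi_\theta$ for an explicit law of $\theta$, and $\pi_\psi$ uses that law. The two parts of Theorem 3.2 show that neither side can do appreciably better than in this simple picture.

### 3.3 The Value of the Bayesian Game

**Theorem 3.4.** *Let $\pi_0$ be optimal. Consider the continuum model, or the $K$-level model with $2\zeta<1/K$. For every prior $p$,*
$$|\Lambda(p)-F(p)|\le14\,\delta^{1/4},\qquad\text{where}\quad F(p)=\inf_{0<c\le1}\ \frac{L\;\mathbb E_{Y\sim p}[\min(Y,c)]}{1-(1-c)^{L/b}}.\tag{5}$$

The proof is in Appendix B.3. Given the ordinary max–min solution, the game with a continuum of types thus reduces to a one-dimensional minimization. The choice $c=1$ never switches, and $c\to0$ switches at the first sign of damage. Graded responses help only when the ratio in (5) falls below both endpoint values. This does not happen for the uniform prior, whose $K$-level version is used to train BATPAL.

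**Corollary 3.5.** *In the setting of Theorem 3.4, let the prior be uniform on $[0,1]$ in the continuum model, and uniform on the $K+1$ types in the $K$-level model. In both cases the better of $\pi_0$ and $\pi^*$ has Bayesian loss at most $\min(b,L/2)$. In the continuum model, $F(p)=\min(b,L/2)$. In the $K$-level model,*
$$F(p)\ge\frac K{K+1}\min(b,L/2).$$

### 3.4 The Price of Not Knowing the Severity

A team that knew the severity $y$ could choose between $\pi_0$ and $\pi^*$ and lose at most
$$\omega(y)=\min(Ly,b).$$
For an optimal reference, (5) with a point mass shows that it could do essentially no better. Let $\kappa=(1-1/q)^q$, and note that $\kappa<1/e$.

**Proposition 3.6.** *Let $g$ be either $\omega+b\kappa$ or $\omega/(1-\kappa)$. Some team policy satisfies $\ell(\pi,\rho)\le g(\eta_\rho)+2\varepsilon$ for all attacks. Every team policy satisfies $\ell(\pi,\rho)\ge g(\eta_\rho)-2\varepsilon$ for some attack.*

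Not knowing the severity therefore costs $b(1-b/L)^{L/b}$ additively, or a factor $1/(1-\kappa)<e/(e-1)$.

The regret of Kazari & Dán (2026) is $\sup_{\pi'}V^{\pi',\rho}-V^{\pi,\rho}$, which is at least $\ell(\pi,\rho)-\omega(\eta_\rho)$. Take an optimal reference, the uniform prior on $[0,1]$, and best-responding types. Since $\int_0^1\omega=b-b^2/(2L)$, Corollary 3.5 shows that every policy has Bayesian regret at least
$$\frac{\min(b,L-b)^2}{2L}-14\,\delta^{1/4}.$$
As long as $b$ and $L-b$ stay bounded away from zero, the regret does not vanish as $\gamma\to1$.

## 4 Richer Type Spaces

### 4.1 Several Reference Policies

One may try to escape the conservation law by scoring attacks against restarting references $\pi_1,\dots,\pi_d$, which need not be optimal. Each has its own $V^j_{\max}$, $L_j$, $b_j>0$, $\zeta_j$, severity $\eta^j_\rho$ and admissible curves.

Let $Q_j$ be the law of the victim's history in one cycle when it acts uniformly at random against $\pi_j$. If $Q_i=Q_j$, the two references give every attack the same score (Appendix B.5). We may therefore assume that the $Q_j$ are distinct. For an integer $m\ge1$, put
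$$\chi=m\delta+(d-1)\max_{i\ne j}\Big(\sum_h\sqrt{Q_i(h)Q_j(h)}\Big)^m .$$
For fixed references, a suitable $m$ gives $\chi=O(\delta\log(1/\delta))$ as $\gamma\to1$.

**Theorem 4.1.** *Call a function separable if it has the form*
$$G(y_1,\dots,y_d)=\sum_{j=1}^d\alpha_j\big[V^j_{\max}-\psi^j(y_j)\big],$$
*where $\alpha$ is a probability vector and $\psi^j$ is admissible for $\pi_j$.*

*(i) For every separable $G$, some team policy satisfies $V^{\pi,\rho}\ge G\big((\eta^j_\rho+\zeta_j)_j\big)-\varepsilon$ for all $\rho$.*

*(ii) For every team policy $\pi$ there is a separable $G$ such that, for every $y\in[0,1]^d$, some attack satisfies*
$$|\eta^j_\rho-y_j|\le\zeta_j+\chi/L_j\ \ \text{for all }j,\qquad V^{\pi,\rho}\le G(y)+\varepsilon+\chi .$$

The policy in (i) picks one reference by lottery before play begins. Since $G$ is linear in $\alpha$, its mean under any prior is maximized by a single reference. Up to the tolerances, the team gains nothing from correlations between the scores or from choosing among the references online.

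### 4.2 Unknown Victims

The proof of Theorem 3.2 uses the model only through the lemmas of Appendix A and the fact that both sides observe rewards and cycle boundaries. It therefore also covers several victims under one controller, and an adversary that secretly picks a new victim in every cycle. In those cases $L$ and $b$ are computed against the stronger adversary.

In Kazari & Dán (2026) the victim is unknown but fixed. Let $\pi_0$ be a deterministic, restarting, optimal profile of all agents. Each possible victim $v$ has its own $L_v$, $b_v>0$, $\zeta_v$ and $F_v$. Theorem 3.2(ii) applies to each $v$ as it stands.

For the matching guarantee, call deviations *attributable* if, at the end of each cycle, every agent knows who departed from $\pi_0$ in it. This holds, for example, when states and actions are public and $\pi_0$ depends only on the state.

**Proposition 4.2.** *Suppose deviations are attributable, and let $\psi^v$ be admissible for each $v$. There is one profile $\pi$ that has zero loss when there is no attack and satisfies*
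$$\ell(\pi,\rho)\le\psi^v(\eta_\rho+\zeta_v)+\varepsilon+2\delta$$
*for every $v$ and every attack $\rho$ on $v$. Consequently, for the type spaces of Theorem 3.4, the optimal Bayesian loss is within $14\delta^{1/4}+2\delta$ of $\sum_v p(v)F_v\big(p(\cdot\mid v)\big)$.*

The defense against $v$ uses a seed that agent $v$ never needs. One such seed per agent can be distributed in advance.

## 5 Example

Consider two agents, one state, and the following rewards. The victim chooses the column.

| | help | sabotage |
|---|---|---|
| trust (reference) | 1 | 0 |
| hedge | 0.9 | 0.4 |
| guard | 0.5 | 0.5 |

Here $L=1$, $b=1/2$, $\delta=1-\gamma$, and $\nu$ is uniform. As $\gamma\to1$, every loss curve has area at least $1/2$. Not knowing the severity costs $1/8$, or a factor $4/3$.

Adaptation does help for other priors. With equal mass on severities $0.05$ and $1$, the choice $c=1/4$ in (5) gives loss $12/35$. Always guarding loses $0.5$, and always trusting loses $0.525$.

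The example also shows why the hypotheses are needed. Suppose that the first pair of actions fixes the reward forever, or that attacks must be memoryless. Hedging then loses $0.1+0.5\eta_\rho$, a curve of area $0.35$. In the recurrent game, a reactive adversary notices the hedge and sabotages from then on, which does not change its severity.

## 6 Conclusion

In recurrent environments, Bayesian robustness based on reference scores is governed by one conservation law. The optimal defense needs a reference policy, a max–min policy and a random threshold.

The results have several limits. They concern the regime $D(1-\gamma)\to0$ and reactive attacks, so they do not contradict experiments on short episodes with trained attackers. They do not make the max–min policy easier to compute, and the guarantees use shared randomness. For a fixed victim whose deviations cannot be attributed, our lower bound holds, but the exact frontier remains open.

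# Appendix

## A Cycle Game Formulation

Define the elapsed discounted time, the weight of cycle $n$, and its damage by
$$u_n=1-\gamma^{T_n},\qquad\Delta_n=u_{n+1}-u_n,\qquad x_n=X_{n+1}-X_n .$$
Put $u_\infty=1$ and $\Delta^*=\sup_n\Delta_n$. We have $x_n=V_{\max}\Delta_n-R_n$, where $R_n\in[0,\Delta_n]$ is the normalized discounted reward of the cycle. Hence
$$|x_n|\le\Delta_n,\qquad|x_n-L\Delta_n|\le\Delta_n,\qquad\sum_n\Delta_n=1,\qquad\ell(\pi,\rho)=\mathbb EX_\infty .$$
These bounds justify all exchanges of sums and expectations below.

Let $\mathcal F_n$ contain everything that happened before cycle $n$, including all randomness drawn so far. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

**Lemma A.1.** *There are restarting attacks $\rho^+,\rho^-,\rho^*$ and a restarting team policy $\pi^*$ with the following properties, whatever was played before cycle $n$.*

*(a) If the team uses $\pi_0$ in cycle $n$, then $0\le\mathbb E_nx_n\le L\,\mathbb E_n\Delta_n$. The left inequality is an equality under $\rho^+$, and the right one under $\rho^-$.*

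*(b) If the team uses $\pi^*$, then $\mathbb E_nx_n\le b\,\mathbb E_n\Delta_n$. If the adversary uses $\rho^*$, then $\mathbb E_nx_n\ge b\,\mathbb E_n\Delta_n$.*

*Proof.* The deterministic one-cycle strategies of each side form a countable product of finite sets, which is a compact metric space. By discounting, $\mathbb ER_0$ and $\mathbb E\Delta_0$ are uniform limits of functions of finitely many coordinates. They are therefore jointly continuous.

A zero-sum game with compact metric strategy spaces and a continuous payoff has a value and optimal mixed strategies (Glicksberg, 1952). Let $f(\lambda)$ be the value for the payoff $\mathbb E[R_0-\lambda\Delta_0]$. The function $f$ is continuous and $f(0)\ge0\ge f(1)$, so it has a root $\lambda$. Let $\pi^*$ and $\rho^*$ play optimal mixed strategies for this $\lambda$ afresh in each cycle.

Given $\mathcal F_n$, cycle $n$ is a copy of the first cycle, scaled by $\gamma^{T_n}$, in which the two sides randomize independently. Thus $\mathbb E_n[R_n-\lambda\Delta_n]$ is nonnegative under $\pi^*$ and nonpositive under $\rho^*$. Summing over $n$ gives $V^{\pi^*,\rho}\ge\lambda\ge V^{\pi,\rho^*}$ for all $\pi$ and $\rho$. Hence $\lambda=V_{\rm rob}$, and (b) follows.

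For (a), fix the team's strategy to $\pi_0$ and replace the value by the maximum, or the minimum, over the adversary's strategies. The same argument identifies the roots as $V_{\max}$ and $V_{\min}$. $\square$

**Lemma A.2.** *Under any policies, the following hold.*

*(a) $\mathbb E_n\Delta_n^k\le k!\,\delta^{k-1}\mathbb E_n\Delta_n$ for all $k\ge1$. In particular, $\mathbb E\sum_n\Delta_n^2\le2\delta$ and $\mathbb E\Delta^*\le\sqrt{2\delta}$.*

*(b) Let $\xi_n$ be $\mathcal F_{n+1}$-measurable with $|\xi_n|\le\Delta_n$ and $\mathbb E_n\xi_n\le0$. Then $Z=\sup_{n\ge0}\sum_{j<n}\xi_j$ satisfies $\Pr(Z>z)\le e^{-z^2/(32\delta)}$ for $z>0$, and $\mathbb EZ\le6\sqrt\delta$.*

*Proof.* (a) We use the classical moment argument of Kac. Let $T(t)$ be the first visit to $s^\circ$ after time $t$, and let $W_t=\sum_{j=t}^{T(t)-1}(1-\gamma)\gamma^j$. Let $\mathcal H_t$ be the whole past up to and including $s_t$. Assumption 2.1 gives $\mathbb E[W_t\mid\mathcal H_t]\le\delta$. Telescoping and convexity of $w\mapsto w^k$ give
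$$W_t^k\le k\sum_{j\ge t}\mathbf 1\{j<T(t)\}(1-\gamma)\gamma^j\,W_j^{k-1}.$$
The indicator is $\mathcal H_j$-measurable, so induction on $k$ yields
$$\mathbb E[W_t^k\mid\mathcal H_t]\le k!\,\delta^{k-1}\mathbb E[W_t\mid\mathcal H_t]\le k!\,\delta^k .$$
Now use $\Delta_n=W_{T_n}$ and $(\Delta^*)^2\le\sum_n\Delta_n^2$.

(b) For $0<\lambda\le1/(8\delta)$, let $J_n=\lambda\xi_n-8\lambda^2\delta\Delta_n$. Then $|J_n|\le2\lambda\Delta_n$. Expanding the exponential and using (a),
$$\mathbb E_ne^{J_n}\le1+\Big(-8\lambda^2\delta+\frac{4\lambda^2\delta}{1-2\lambda\delta}\Big)\mathbb E_n\Delta_n\le1 .$$
The maximal inequality for nonnegative supermartingales, together with $\sum_n\Delta_n=1$, gives $\Pr(Z>z)\le e^{-\lambda z+8\lambda^2\delta}$. Since $Z\le1$, we may assume $z\le1$ and take $\lambda=z/(16\delta)$. Integrating the tail bounds the mean. $\square$

## B Proofs

### B.1 Proof of Proposition 3.3

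By the definition of $\nu$,
$$\int\min(y,c)\,\nu(dy)=\int_0^c(1-y)^{q-1}dy=\frac{1-(1-c)^q}{q}.\tag{6}$$
Since $L=qb$, we get $\int\varphi_\theta\,d\nu=b\big(1-(1-\theta)^q\big)+b(1-\theta)^q=b$. Equation (6) and $\nu(\{0\})=0$ also show that every hinge curve is admissible.

Let $\psi$ be admissible. Its right derivative at $y\in(0,1)$ is nonnegative, nonincreasing and right-continuous, so it equals $M((y,1])$ for a measure $M$ on $(0,1]$. Therefore
$$\psi(y)=\psi(0+)\mathbf 1\{y>0\}+\int\min(y,c)\,M(dc).$$
This is a nonnegative combination of hinge curves, and (2) forces the total weight to be one.

The identities $\psi_0=\varphi_0$ and $\psi_1=\varphi_1$ are immediate. For $0<c<1$, let $S(y)$ be the function in (4), which decreases from $1$ to $0$ on $[0,c]$. For $y<c$,
$$\frac d{dy}\mathbb E\varphi_\theta(y)=LS(y)-b(1-y)S'(y)=\frac L{1-(1-c)^q}.$$
The function $\mathbb E\varphi_\theta$ is continuous, vanishes at $0$, and is constant for $y\ge c$. Hence it equals $\psi_c$. $\square$

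### B.2 Proof of Theorem 3.2

**Part (i).** Fix $\rho$. Consider the run of $(\pi_0,\rho)$, and draw $\theta$ independently of it. On this run define
$$\sigma=\inf\{n:X_n>L\theta\},\qquad Y=\frac1L\sup_nX_n,\qquad Z=\sup_n(X_n-Lu_n).$$
The adversary does not see $\theta$, so the run of $(\pi_\psi,\rho)$ can be coupled to agree with this run until cycle $\sigma$ starts. By Lemma A.1(b),
$$\ell(\pi_\psi,\rho)\le\mathbb E\big[X_\sigma+b(1-u_\sigma)\big].$$

If $Y\le\theta$, then $\sigma=\infty$ and the bracket equals $X_\infty\le LY$. If $Y>\theta$, then $1\le\sigma<\infty$, and
$$X_\sigma\le L\theta+\Delta^*,\qquad Lu_\sigma\ge X_\sigma-Z>L\theta-Z .$$
Since $b\le L$, the bracket is at most $\varphi_\theta(Y)+\Delta^*+Z$ in both cases. Here $Y$ may exceed $1$, but (3) gives $\varphi_\theta(y)=\varphi_\theta(1)$ for $y>1$.

Lemmas A.1(a) and A.2 give $\mathbb E[\Delta^*+Z]\le8\sqrt\delta$. Averaging over $\theta$ and applying Jensen's inequality,
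$$\ell(\pi_\psi,\rho)\le\mathbb E\psi(Y)+8\sqrt\delta\le\psi(\mathbb EY)+8\sqrt\delta .$$

It remains to bound $\mathbb EY$. Write $X_n=A_n+N_n$, where $A_n=\sum_{j<n}\mathbb E_jx_j$. By Lemma A.1(a), $A_n$ is nondecreasing, and $\mathbb EA_\infty=\mathbb EX_\infty=L\eta_\rho$. The martingale $N_n$ satisfies $\mathbb EN_n^2\le\mathbb E\sum_j\Delta_j^2\le2\delta$. Doob's $L^2$ inequality gives
$$L\,\mathbb EY\le\mathbb EA_\infty+\mathbb E\sup_n|N_n|\le L\eta_\rho+2\sqrt{2\delta}\le L(\eta_\rho+\zeta).$$
Finally, $8\sqrt\delta\le\varepsilon$ because $\delta\le1/2$.

**Part (ii).** We first construct a family of attacks that does not depend on $\pi$. Let $z=4\sqrt{\delta\log(1/\delta)}$. For $y\in[0,1]$, define
$$n_y=\inf\{n:u_n\ge y\},\qquad C^y_n=Lu_{n\wedge n_y}-X_n,\qquad\sigma_y=\inf\{n:C_n^y>z\}.$$
Thus $C^y_n$ is the amount by which the damage lags behind schedule, and $n_1=\infty$. The increments of $C^y$ are at most $\Delta_n$ in absolute value. The victim can compute all three quantities. In cycle $n$, the attack $\rho_y$ plays

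- $\rho^-$ if $n<\sigma_y$ and $n<n_y$;
- $\rho^+$ if $n<\sigma_y$ and $n\ge n_y$;
- $\rho^*$ if $n\ge\sigma_y$.

*Severity of $\rho_y$.* Consider first the attack that plays $\rho^-$ before $n_y$ and $\rho^+$ from then on, ignoring $\sigma_y$. Against $\pi_0$, Lemma A.1(a) makes $C^y$ a bounded martingale. The expected damage of this attack is therefore $L\,\mathbb Eu_{n_y}$, and $y\le u_{n_y}\le y+\Delta^*$.

By Lemma A.2(b), $C^y$ ever exceeds $z$ with probability at most $\sqrt\delta$. Outside that event, the run coincides with the run of $(\pi_0,\rho_y)$. Since returns lie in $[0,1]$,
$$L\,|\eta_{\rho_y}-y|\le\sqrt{2\delta}+\sqrt\delta\le L\zeta.\tag{7}$$

*Loss of $\pi$ against $\rho_y$.* Lemma A.1(b) gives $\ell(\pi,\rho_y)\ge\mathbb E[X_{\sigma_y}+b(1-u_{\sigma_y})]$. We also have $C^y_{\sigma_y}\le z+\Delta^*$, including when $\sigma_y=\infty$. Hence
$$\ell(\pi,\rho_y)\ge\mathbb E\Big[Lu_{\sigma_y\wedge n_y}+b(1-u_{\sigma_y})\mathbf 1\{\sigma_y<n_y\}\Big]-z-\sqrt{2\delta}.\tag{8}$$

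Let $\theta=u_{\sigma_1}$ in the run of $(\pi,\rho_1)$. Its law does not depend on $y$. The attacks $\rho_y$ and $\rho_1$ act identically in all cycles $n<n_y$, so we couple their runs up to that point.

If $\theta<y$, then $\sigma_y=\sigma_1<n_y$, and the bracket in (8) equals $L\theta+b(1-\theta)$. If $\theta\ge y$, then $\sigma_y\ge n_y$, and the bracket equals $Lu_{n_y}\ge Ly$. Writing $\varphi=\mathbb E\varphi_\theta$, we obtain
$$\ell(\pi,\rho_y)\ge\varphi(y)-z-\sqrt{2\delta}\ge\varphi(y)-0.6\,\varepsilon\qquad\text{for all }y.\tag{9}$$

*Concavification.* The function $\varphi$ is bounded and nondecreasing, with $\varphi(0)=0$. By Proposition 3.3, $\int\varphi\,d\nu=b$. Let $\hat\varphi(y)$ be the supremum of $\sum_i\alpha_i\varphi(y_i)$ over finite convex combinations with $\sum_i\alpha_iy_i=y$.

Then $\hat\varphi\ge\varphi$ is concave and vanishes at $0$. It is maximal at $1$, and hence nondecreasing. So $\psi=b\hat\varphi/\int\hat\varphi\,d\nu$ is admissible and $\psi\le\hat\varphi$.

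Given $y$, choose a combination within $0.4\,\varepsilon$ of $\hat\varphi(y)$. Let $\rho$ draw $i$ with probability $\alpha_i$ at the start and play $\rho_{y_i}$. Severity and loss are linear under such mixing, so (7) and (9) complete the proof. $\square$

### B.3 Proof of Theorem 3.4

We first show that $F$ is stable. By Proposition 3.3, $\psi_c$ is a mixture of curves $\varphi_\theta$ with $\theta\le c$, so $\psi_c\le b+Lc$. Its maximum is at least $b$ by (2), and its initial slope decreases in $c$. It follows that
$$\psi_{c'}\le\psi_c+Lc'\qquad(0\le c\le c'\le1).\tag{10}$$
For $c>0$, it also follows that $\psi_c$ is Lipschitz with constant at most $(b+Lc)/c\le2L/c$.

By (10), allowing $c=0$ does not change $\inf_c\int\psi_c\,dp$. Proposition 3.3 then gives
$$F(p)=\inf\Big\{\int\psi\,dp:\ \psi\text{ admissible}\Big\}.\tag{11}$$
Suppose that $Y\sim p$ and $Y'\sim p'$ satisfy $|Y-Y'|\le\zeta\le1$. For any $c$, put $c'=\max(c,\sqrt\zeta)$. Then
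$$F(p')\le\mathbb E\psi_{c'}(Y')\le\mathbb E\psi_{c'}(Y)+2L\sqrt\zeta\le\mathbb E\psi_c(Y)+3L\sqrt\zeta .$$
By symmetry,
$$|F(p)-F(p')|\le3L\sqrt\zeta.\tag{12}$$
This also holds for $\zeta>1$, since $0\le F\le L$.

*Upper bound.* Theorem 3.2(i) and (11) give $\Lambda(p)\le F(p')+\varepsilon$, where $p'$ is the law of $\min(Y+\zeta,1)$. An honest teammate plays its part of the optimal profile, which counts as an attack of severity zero.

*Lower bound.* Fix $\pi$ and take $\psi$ from Theorem 3.2(ii). A type $y\ge\zeta$ uses the attack provided for $y-\zeta$. Its severity lies in $[y-2\zeta,y]$, so it belongs to $\Pi_y$ in either model. It causes loss at least $\psi(y-\zeta)-\varepsilon$. A type $y<\zeta$ causes loss at least $0=\psi(0)$, because $\pi_0$ is optimal. Hence $\Lambda(p)\ge F(p'')-\varepsilon$, where $p''$ is the law of $\max(Y-\zeta,0)$.

By (12), the total error is at most $\varepsilon+3L\sqrt\zeta$. Since $\sqrt\delta\log(1/\delta)\le2/e$, we have $\varepsilon\le8.6\,\delta^{1/4}$. Since $L\le1$, we have $3L\sqrt\zeta\le5.2\,\delta^{1/4}$. $\square$

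### B.4 Proofs of Corollary 3.5 and Proposition 3.6

**Corollary 3.5.** Both priors have mean $1/2$, so $\pi_0$ loses at most $L/2$. The policy $\pi^*$ loses at most $b$. For the uniform prior on $[0,1]$, equation (6) shows that the ratio in (5) is
$$b\,\frac{\int_0^c(1-y)\,dy}{\int_0^c(1-y)^{q-1}dy}.$$
The ratio of the integrands is monotone, so this expression is monotone in $c$. Its limits at $0$ and $1$ are $b$ and $L/2$.

In the $K$-level model, the prior conditioned on $Y>0$ stochastically dominates the uniform law. Every admissible $\psi$ therefore satisfies $\int\psi\,dp\ge\frac K{K+1}\int_0^1\psi$. Now apply (11). $\square$

**Proposition 3.6.** Equation (6) with $c=1/q$ gives $\int\omega\,d\nu=b(1-\kappa)$. Both choices of $g$ thus have $\int g\,d\nu=b$, and $g\,\mathbf 1\{y>0\}$ is admissible. Both are $2L$-Lipschitz, and $2L\zeta\le\varepsilon$. Theorem 3.2(i) gives the first claim.

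For the second, take $\psi$ from Theorem 3.2(ii). Since $\int(\psi-g)\,d\nu=0$, some $y$ has $\psi(y)\ge g(y)$. The attack provided for this $y$ causes loss at least $g(y)-\varepsilon\ge g(\eta_\rho)-2\varepsilon$. $\square$

### B.5 Proof of Theorem 4.1

Against $\pi_j$, the probability of a one-cycle history $h$ of the victim under any attack is $Q_j(h)$ times a factor that depends only on the attack. If $Q_i=Q_j$, the victim's entire history therefore has the same law against both references. That history contains the rewards, so the two values agree.

For (i), draw $j$ from $\alpha$ and use the policy of Theorem 3.2(i) for $\pi_j$ and $\psi^j$.

For (ii), let the adversary act uniformly at random for $m$ cycles and compute a maximum-likelihood index $\hat\jmath$. Against $\pi_j$, Markov's inequality applied to the square root of each likelihood ratio gives
$$\Pr(\hat\jmath\ne j)\le\sum_{i\ne j}\Big(\sum_h\sqrt{Q_i(h)Q_j(h)}\Big)^m\le\chi-m\delta .$$

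Against $\pi$, let $\alpha_j=\Pr(\hat\jmath=j)$. Let $\pi^{(j)}$ be the team's continuation after these $m$ cycles, conditioned on $\hat\jmath=j$, and choose it arbitrarily if $\alpha_j=0$. It is a team policy, because a shared seed can sample the original seed and the first $m$ cycles from their conditional law. Theorem 3.2(ii), applied to $\pi^{(j)}$ with reference $\pi_j$, gives a curve $\psi^j$. The weights and curves define $G$ and do not depend on $y$.

Given $y$, let $\rho^j$ be the attack that the theorem provides for $y_j$. After probing, the adversary forgets everything except $\hat\jmath$ and runs $\rho^{\hat\jmath}$ as if the game had just started. The normalized returns of the whole run and of the run restarted at $T_m$ differ by at most $u_m$, and $\mathbb Eu_m\le m\delta$. Hence
$$V^{\pi,\rho}\le\sum_j\alpha_jV^{\pi^{(j)},\rho^j}+m\delta\le G(y)+\varepsilon+\chi .$$
Since $\pi_j$ is restarting, we also have $|V^{\pi_j,\rho}-V^{\pi_j,\rho^j}|\le m\delta+\Pr(\hat\jmath\ne j)\le\chi$. This gives the severity bounds. $\square$

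### B.6 Proof of Proposition 4.2

All agents follow $\pi_0$ until the end of the first cycle in which some agent $v$ departs from it. The others then run $\pi_{\psi^v}$ afresh and ignore further attributions. Without an attack nobody departs, so the loss is zero.

Fix an attack $\rho$ on $v$. Let $n^\circ$ be the index of the cycle in which the defense starts, and put $w=\gamma^{T_{n^\circ}}$. Let $\eta'$ be the severity of the attack's continuation given $\mathcal F_{n^\circ}$. Set $w=\eta'=0$ if $n^\circ=\infty$. The runs against $\pi$ and $\pi_0$ agree before cycle $n^\circ$, so
$$L_v\eta_\rho=\mathbb EX_{n^\circ}+L_v\mathbb E[w\eta'],\qquad\ell(\pi,\rho)\le\mathbb EX_{n^\circ}+\mathbb E\big[w\,\psi^v(\eta'+\zeta_v)\big]+\varepsilon.\tag{13}$$

We claim that $0\le\mathbb EX_{n^\circ}\le2\delta$. The lower bound is Lemma A.1(a). For the upper bound, note that a cycle in which all agents follow $\pi_0$ has conditional mean damage zero, because $\pi_0$ is restarting and has value $V_{\max}$. So $\mathbb EX_{n^\circ}$ is the expected damage of the attack that follows $\rho$ before cycle $n^\circ$ and $\pi_0$ afterwards.

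Couple that attack with honest play. The two runs agree until the step $t$ of the first departure. Given the past at that step, the rest of the current cycle has expected weight at most $\delta$ in each run, and later cycles contribute zero mean damage. Honest play has zero expected damage, which proves the claim.

The first identity in (13) now gives $\mathbb E[w\eta']\le\eta_\rho$. Concavity and $\psi^v(0)=0$ give $w\psi^v(y)\le\psi^v(wy)$. By Jensen's inequality and monotonicity,
$$\mathbb E\big[w\,\psi^v(\eta'+\zeta_v)\big]\le\psi^v(\eta_\rho+\zeta_v).$$
Substituting in (13) proves the loss bound. The curves $\psi^v$ can be chosen separately, so applying the argument of Appendix B.3 to each $v$ gives the Bayesian statement. $\square$
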